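# The Number of Constraint Evaluations Needed by a Robust Predictive Safety Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many constraint evaluations per time step a robust predictive safety filter needs as its horizon $N$ grows. The filter of Shaw Cortez et al. makes $N$ of them even when its optimization problem is skipped. We consider a known Lipschitz plant of fixed dimension that moves, per step, at most a fixed multiple of the disturbance bound $\delta$. The time-varying constraint function is Lipschitz and is accessible only through evaluations. A filter must be safe, and at least as permissive as theirs with the state margins enlarged by a fixed factor $\sigma>1$. The worst-case long-run number of evaluations per step is then $\Theta(\log N)$ in general, $\Theta(\sqrt{\log N})$ for concave constraint functions, and $\Theta(\log\log N)$ for curvature $O(1/(N\delta))$. The concave upper bound holds in expectation, for a randomized filter that is always safe. The lower bounds hold for every filter, already on scalar and planar integrators with enough input authority. These results count evaluations and not arithmetic. For backup policies with uniformly Lipschitz roll-outs, we also give an event trigger that takes $O(\log N)$ evaluations and operations per step in any dimension.

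## I. Introduction

A predictive safety filter accepts a proposed input if some plan starting with it meets the constraints for $N$ steps and ends in a terminal set [2]. Shaw Cortez, Drgoňa, Vrabie and Halappanavar [1] made such a filter robust for time-varying systems and constraints, using Lipschitz margins of the type introduced in [3]. They also gave two event triggers. The first checks a roll-out at $N$ points in every step. The second needs one evaluation, but applies only to $N=1$ and requires a bound on the motion per step. This leaves open how cheap a filter with a long horizon can be. The question matters when each evaluation is a collision check or a call to a forecasting model.

Existing reductions do not answer it. Backup-based filters avoid the search over plans but still check an entire trajectory [4], [5]. Constraint removal discards inequalities that are certified to be inactive [6]–[8], with savings that depend on the instance. Diffusing-horizon control coarsens the distant part of the horizon and bounds the resulting error in the solution [9]. Safety certificates in motion planning reuse clearance queries in a static environment [10]. We know of no earlier sublinear worst-case bound, and no lower bound, for the number of constraint evaluations of a robust predictive filter.

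Our starting point is that the growing margins of [1], usually regarded as a drawback, make evaluations reusable. The margin $l$ steps ahead is at least $l\delta$, and the motion bound confines the state to a ball of radius $O(l\delta)$. A constant relative accuracy therefore suffices at every distance into the future. The contributions are:

1. filters attaining the three rates in the table below, under Assumptions 1 and 2;
2. matching lower bounds for all filters, including randomized ones that receive derivatives, in dimension $n\ge2$ and with enough input authority;
3. a dimension-free event trigger with logarithmic work, for backup policies with uniformly Lipschitz roll-outs.

| Constraint function (1-Lipschitz) | Evaluations per step | Filter attaining it |
|---|---|---|
| arbitrary | $\Theta(\log N)$ | deterministic |
| concave, so the safe sets are convex | $\Theta(\sqrt{\log N})$ | randomized, always safe |
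| curvature at most $\kappa/(N\delta)$ | $\Theta(\log\log N)$ | deterministic |

The concave case is the main result. Its filter pools information across different future times, although their constraints may be unrelated. The constants in the table's upper bounds grow at least exponentially with the dimension. The results are asymptotic in $N$, and we claim no speed-up at the short horizons simulated in [1].

Several tools are borrowed. Lipschitz envelopes go back to [12], and two-sided approximation of convex functions is studied in [13]. Querying moving data at geometrically shrinking intervals before a deadline appears in [11]. Our volume argument follows the method of inscribed ellipsoids [14]. The division of time into geometric epochs in the lower bounds is in the spirit of [15].

Section II formulates the problem. Section III constructs the filters, and Section IV treats the event trigger. Section V gives the examples that prove the lower bounds. Two convexity lemmas are proved in the Appendix.

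## II. Background

### A. Notation and Preliminaries

Norms are Euclidean, and $B(x,r)$ is a closed ball. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. A ball of radius $r$ in $\mathbb R^n$ has an $\eta$-net with at most $(1+2r/\eta)^n$ points. Except in Section IV, implied constants depend only on the parameters $n,K,\sigma,\kappa$ introduced below.

We use two classical facts [16].

- *John's theorem.* Every convex body $G\subset\mathbb R^n$ satisfies $\gamma_0+E\subset G\subset\gamma_0+nE$ for some point $\gamma_0$ and some ellipsoid $E$ centered at the origin.
- *The Brunn–Minkowski inequality.* The log-volume of a Minkowski average of convex bodies is at least the average of their log-volumes.

### B. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k,k)+d_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U,\quad \|d_k\|\le\delta, \tag{1}$$
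with $\mathcal U$ compact and $\delta>0$. Safety means $b_k(x_k)\ge0$ for all $k$.

**Assumption 1.** The map $f$ is continuous in $u$ and $L$-Lipschitz in $x$, with $L\ge1$. Moreover, $\|f(x,u,k)-x\|\le K\delta$.

The margins are $m_l=\delta\sum_{j<l}L^j$, so $m_l\ge l\delta$.

**Assumption 2.** A function $h$, 1-Lipschitz in $x$, defines terminal sets $\mathcal X_f(k)=\{x:h(x,k)\ge\delta L^{N-1}\}$. Whenever $h(x,k)\ge0$, some $u\in\mathcal U$ gives $f(x,u,k)\in\mathcal X_f(k+1)$.

Assumption 2 is the $N$-step barrier condition of [1], and the motion bound is the one used in [1, Theorem 3]. We impose the Lipschitz conditions globally, and normalize the constants of $h$ and $b_k$ to one.

Let $\mathcal F$ be one of three classes of 1-Lipschitz functions on $\mathbb R^n$:

- $\mathcal F_{\rm lip}$, all such functions;
- $\mathcal F_{\rm cv}$, the concave ones;
- $\mathcal F_{\rm sm}$, those whose gradient is $\kappa/(N\delta)$-Lipschitz, for a fixed $\kappa>0$.

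The function $b_\tau$ is *admissible* if $b_\tau\in\mathcal F$ and, as in [1], $b_\tau\ge m_N$ on $\mathcal X_f(\tau)$. No relation between different times is assumed.

Given a nominal input $u^{\rm nom}_k\in\mathcal U$, the problem $\mathcal P_\sigma(x_k,k)$ is
$$
\begin{aligned}
\min\ &\|u_{0|k}-u_k^{\rm nom}\|\\
\text{s.t. }&\hat x_0=x_k,\quad \hat x_{l+1}=f(\hat x_l,u_{l|k},k+l),\quad u_{l|k}\in\mathcal U,\\
&b_{k+l}(\hat x_l)\ge\sigma m_l\quad(0\le l<N),\qquad \hat x_N\in\mathcal X_f(k+N).
\end{aligned}\tag{2}
$$
The filter of [1] solves $\mathcal P_1$.

Our filters know $f,\mathcal U,h,\delta,N$ and $\mathcal F$. At time $k$, a filter observes $x_k$ and $u^{\rm nom}_k$, evaluates $b_\tau(z)$ at finitely many pairs $(z,\tau)$ of its choice, and outputs $u_k$. It may use memory and randomness. A *run* consists of admissible functions $(b_\tau)$, a state $x_0$ for which $\mathcal P_\sigma(x_0,0)$ is feasible, and sequences of nominal inputs and disturbances.

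**Definition 1.** Fix $\sigma>1$. A *$\sigma$-filter* satisfies the following on every run, with probability one:

1. $b_k(x_k)\ge0$ for all $k$;
2. whenever $\mathcal P_\sigma(x_k,k)$ is feasible, $\|u_k-u_k^{\rm nom}\|$ is at most its optimal value.

Its *cost* is
$$\limsup_{T\to\infty}\ \frac1T\ \sup_{\rm runs}\ \mathbb E[\text{number of evaluations before time }T].$$

**Problem 1.** For each class $\mathcal F$, find the order in $N$ of the least cost of a $\sigma$-filter, in the worst case over plants satisfying Assumptions 1 and 2.

**Remark 1.** Suppose a continuous-time system is sampled with period $\Delta t$ and has a fixed prediction time. Then $\delta$ and the motion per step are proportional to $\Delta t$, while $N$ is proportional to $1/\Delta t$. Thus $K$ and $N\delta$ stay fixed as $N\to\infty$. In this regime, $\mathcal F_{\rm sm}$ is a fixed class of functions with bounded curvature.

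## III. Predictive Safety Filters with Few Evaluations

### A. Predictive Control

In this section we rescale $x$, $b$ and $h$ so that $(K+1)\delta=1$. Then (1), and every plan in (2), moves at most distance one per step. Put $\varepsilon=\min\{1,(\sigma-1)\delta\}$. Evaluations scheduled at negative times are made at time zero, with $x_k:=x_0$ for $k<0$.

Call a function in $\mathcal F$ *consistent* with $b_\tau$ if it agrees with all evaluations of $b_\tau$ made so far. The *uncertainty* of $b_\tau$ at $x$ is the supremum of $|\beta(x)-\beta'(x)|$ over consistent $\beta,\beta'$. The filter knows it, and it never increases.

We say that *lookahead $l$ is served* if the following holds for every $\tau\ge l$. After the evaluations of step $\tau-l$, the uncertainty of $b_\tau$ is at most $\varepsilon l$ on $B(x_{\tau-l},l)$. For fixed $\tau$, these balls are nested as $l$ decreases.

Let $\underline b_\tau^k$ be the pointwise infimum, at time $k$, of the consistent admissible functions. For $\mathcal F_{\rm lip}$ it is
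$$\max\Big\{\max_i\big(b_\tau(z_i)-\|x-z_i\|\big),\ m_N-\operatorname{dist}(x,\mathcal X_f(\tau))\Big\},$$
where the $z_i$ are the evaluated points. Our filter solves $\mathcal P_1$ with $\underline b^k_{k+l}$ in place of $b_{k+l}$, and omits the constraint for $l=0$.

**Proposition 1.** If all lookaheads $1,\dots,N-1$ are served, this is a $\sigma$-filter.

*Proof.* A plan feasible for $\mathcal P_\sigma(x_k,k)$ has $\hat x_l\in B(x_k,l)$. Hence
$$\underline b^k_{k+l}(\hat x_l)\ge\sigma m_l-\varepsilon l\ge m_l\qquad(1\le l<N).$$
So the plan is feasible for our problem. This proves condition 2, and also feasibility at time zero.

Condition 1 follows from the shift argument of [1], [3]. The function $\underline b^k_\tau$ is 1-Lipschitz, is at most $b_\tau$, increases with $k$, and is at least $m_N$ on $\mathcal X_f(\tau)$. The plan chosen at time $k$ therefore has $\underline b^k_{k+l}(\hat x_l)\ge m_l$ for $1\le l\le N$.

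Apply its remaining inputs from $x_{k+1}$. The resulting states satisfy $\|\hat x'_l-\hat x_{l+1}\|\le\delta L^l$, so
$$\underline b^{k+1}_{k+1+l}(\hat x_l')\ge m_{l+1}-\delta L^l=m_l\qquad(0\le l<N).$$
The case $l=0$ is safety at time $k+1$. Also $h(\hat x'_{N-1},k+N)\ge0$, so Assumption 2 supplies a last input. Thus the problem is feasible at time $k+1$, and induction completes the proof. ∎

### B. Lipschitz and Smooth Constraints

**Theorem 1.** Under Assumptions 1 and 2, there are deterministic $\sigma$-filters that make $O(\log N)$ evaluations for $\mathcal F_{\rm lip}$, and $O(\log\log N)$ for $\mathcal F_{\rm sm}$, in every step after the first.

*Proof.* Let $l_i=\lfloor N2^{-i}\rfloor$. At time $k$, for each $l_i\ge1$, evaluate $b_{k+l_i}$ on an $(\varepsilon l_i/4)$-net of $B(x_k,l_i)$. This takes $O(1)$ evaluations and leaves uncertainty at most $\varepsilon l_i/2$ on that ball. It therefore serves the lookaheads in $(l_{i+1},l_i]$. We call these the *dyadic nets*. Together they prove the first claim.

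For $\mathcal F_{\rm sm}$, evaluate $b_{k+l}$ at $x_k$ and at $x_k+le_j$, where $e_1,\dots,e_n$ is an orthonormal basis. Put $H=\kappa(K+1)/N$. The finite differences determine each partial derivative at $x_k$ to within $Hl/2$. By Taylor's formula, the uncertainty on $B(x_k,l)$ is at most $(\sqrt n+1)Hl^2$. This is at most $\varepsilon C_0l^2/N$ for a constant $C_0\ge1$.

Use these evaluations at the lookaheads
$$l_0'=\lfloor N/(2C_0)\rfloor,\qquad l'_{i+1}=\lfloor C_0(l_i')^2/N\rfloor .$$
The $i$th set serves $(l'_{i+1},l'_i]$. Since $C_0l'_i/N\le2^{-2^i}$, only $O(\log\log N)$ sets are needed. The lookaheads above $l'_0$ are served by $O(1)$ dyadic nets. ∎

### C. Concave Constraints

**Theorem 2.** Under Assumptions 1 and 2, there is a randomized $\sigma$-filter for $\mathcal F_{\rm cv}$ with cost $O(\sqrt{\log N})$. Both conditions of Definition 1 hold for every outcome of its random choices. The bound remains valid if the nominal inputs and disturbances react to the filter.

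The idea is as follows. A concave function looks like a cone around a given point at most scales. A few evaluations near the apex then determine it across many scales. The filter guesses the apex from the average of many future constraints. A wrong guess can be charged either to a loss of volume in a set of slopes, or to a departure from conical shape.

Put $s=\lceil\sqrt{\log_2N}\,\rceil$ and $\theta=2^{-s}$. We may assume $\theta\le1/(8n)$, since Theorem 1 covers bounded $N$. In this subsection, $\beta$ and $\beta'$ denote concave 1-Lipschitz functions.

Fix an $(\varepsilon/24)$-net $\mathcal N$ of the unit sphere. For a scale $R>0$, define
$$\nu_\beta(z)=\sum_{e\in\mathcal N}\left[\frac{\beta(z+\theta Re)-\beta(z)}{\theta R}-\frac{\beta(z+6Re)-\beta(z)}{6R}\right]\ge0 .$$
This measures how far $\beta$ is from a cone with apex $z$.

A *probe* has a center $z$, an orthonormal basis $(e_j)$ and a length $\rho$. It evaluates $\beta$ at $z$, at the points $z\pm\rho e_j$, and at $z+\theta Re$ and $z+6Re$ for $e\in\mathcal N$. This is $O(1)$ evaluations. For a probe, define
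$$\Gamma_\beta(a)=\sum_{j=1}^n\frac{|\langle a-z,e_j\rangle|}{2\rho}\Big(2\beta(z)-\beta(z+\rho e_j)-\beta(z-\rho e_j)\Big)\ge0 .$$
Both $\nu_\beta$ and $\Gamma_\beta$ are linear in $\beta$.

**Lemma 1.** Let $2\sqrt n\,\|a-z\|\le\rho$ and $\theta R\le r\le R$. After the probe, the uncertainty of $\beta$ on $B(a,3r)$ is at most
$$2\Gamma_\beta(a)+3r\nu_\beta(z)+4\theta R+\varepsilon r/4 .$$

Next, define a thickened approximate superdifferential and its log-volume:
$$G_\beta(x,r)=\{\gamma:\ \beta(y)\le\beta(x)+\langle\gamma,y-x\rangle+r+\theta\|y-x\|\ \text{ for all }y\},$$
$$V_\beta(x,r)=\ln\operatorname{vol}G_\beta(x,r).$$

**Lemma 2.** The following statements hold.

(a) For $r\ge0$, the set $G_\beta(x,r)$ is convex and compact. It lies in $B(0,2)$ and contains the ball of radius $\theta$ about any supergradient of $\beta$ at $x$.

(b) If $r'+4\|x-x'\|\le r$, then $G_\beta(x',r')\subset G_\beta(x,r)$.

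(c) If $r>0$, $A\ge1$ and $|\beta-\beta'|\le r$ on $B(x,r/\theta)$, then $V_{\beta'}(x,Ar)\le V_\beta(x,r)+n\ln(A+3)$.

(d) If $\beta$ is the average of functions $\beta_i$, then $V_\beta(x,r)$ is at least the average of the $V_{\beta_i}(x,r)$.

We now describe the schedule. There is one *phase* for each power $R$ of $1/\theta$ with
$$\theta^{-6n-9}\le R\le N/2 .$$
Phase $R$ serves the lookaheads in $(\theta R,R]$. There are at most $s$ phases, and $O(s)$ dyadic nets serve all remaining lookaheads.

In phase $R$, partition $\mathbb N$ into consecutive *blocks* of $\theta^2R$ times. Consider a block $I$ with first element $t$, and let $\bar b_I$ be the average of $b_\tau$ over $\tau\in I$. The block is processed in $s$ *stages*, indexed by $r=R,R/2,\dots,2\theta R$. Stage $r$ takes place at time $t-r$.

Write $c_r=x_{t-r}$ and $B_r=B(c_r,r)$. These balls are nested and contain $x_t$.

**Algorithm 1 (one block of one phase).**

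1. *Estimate.* At stage $R$, draw $\theta^{-3n-7}$ times from $I$, independently and uniformly. Evaluate their constraints at $c_R$ and on a $\theta^2R$-net of $B(c_R,2R/\theta)$. Fix a concave 1-Lipschitz function $g$ that takes the sample means at these points. Put
$$G_r=G_g(c_r,20nr),\qquad \mu_r=\min_{B_r}\nu_g .$$
2. *Start a round.* A round starts at stage $R$, and again whenever step 3 requires it. If it starts at stage $r$, take a John ellipsoid $\gamma_0+E$ of $G_r$, with principal directions $e_j$ and semi-axes $\alpha_j$. Let $z$ maximize $g(x)-\langle\gamma_0,x\rangle$ over
$$Z=\{x\in B_r:\nu_g(x)\le\mu_r+1/s\}.$$
Probe every $b_\tau$, $\tau\in I$, with center $z$, basis $(e_j)$ and length $\rho=4nr$.
3. *Continue the round.* A later stage $r'$ belongs to the current round as long as
$$\gamma_0+E/2\subset G_{r'}\quad\text{and}\quad\mu_{r'}\le\mu_r+1/s. \tag{3}$$
The first stage at which (3) fails starts a new round.
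4. *Repair.* At the end of every stage $r$, consider each $\tau\in I$. If the uncertainty of $b_\tau$ exceeds $\varepsilon r/2$ somewhere on $B(c_r,2r)$, evaluate $b_\tau$ on an $(\varepsilon r/4)$-net of that ball.

### D. Analysis

*Proof of Theorem 2.* **Correctness.** Let $\tau\in I$ and $r/2<l\le r$. Then $\tau-l\ge t-r$ and $B(x_{\tau-l},l)\subset B(c_r,2r)$. So step 4 serves lookahead $l$ regardless of the random choices, and Proposition 1 applies. It remains to bound the cost.

**The estimate.** Step 1 makes $O(\theta^{-6n-7})=O(|I|)$ evaluations. At a net point $y$, we have $|b_\tau(y)-b_\tau(c_R)|\le2R/\theta$. By Chebyshev's inequality, the sample mean of this difference errs by more than $\theta^2R$ with probability at most $4\theta^{3n+1}$.

There are $O(\theta^{-3n})$ net points. Hence, except with conditional probability $O(\theta)$,
$$|g-\bar b_I|\le3\theta^2R\quad\text{on }B(c_R,2R/\theta), \tag{4}$$
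after adding to $g$ a constant that does not affect the algorithm.

If (4) fails, the block still costs only $O(s)$ per time $\tau$. Such blocks contribute $O(s\theta)=O(1)$ per time in expectation. Assume (4) from now on. The ball in (4) contains all probe points, and $|\nu_g-\nu_{\bar b_I}|=O(\theta)$ on $B_R$.

**The number of rounds.** By Lemma 2(b), the sets $G_r$ are nested. Suppose a round that started at stage $r$ ends because the first condition in (3) fails. Then a hyperplane separates $G_{r'}$ from a point of $\gamma_0+E/2$. The part of $\gamma_0+E$ beyond that hyperplane contains a translate of $E/4$. Since $G_r\subset\gamma_0+nE$,
$$\operatorname{vol}G_{r'}\le\big(1-(4n)^{-n}\big)\operatorname{vol}G_r .$$

The number $\mu_r$ increases from stage to stage and lies in $[0,\nu_g(x_t)]$. So at most $s\nu_g(x_t)$ rounds end because of the second condition.

By (4) and Lemma 2(b),(c),
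$$\ln\operatorname{vol}G_R\le V_{\bar b_I}(x_t,R)+O(1),\qquad \ln\operatorname{vol}G_{2\theta R}\ge V_{\bar b_I}(x_t,\theta R)-O(1).$$
The number of rounds is therefore $O(1+\Phi(I))$, where
$$\Phi(I)=V_{\bar b_I}(x_t,R)-V_{\bar b_I}(x_t,\theta R)+s\,\nu_{\bar b_I}(x_t)\ge0. \tag{5}$$

**The number of repairs.** Consider a round with first stage $r$ and last stage $r'$. Let $a$ minimize $\nu_g$ over $B_{r'}$. By (3), $a\in Z$. By (3) and Lemma 2(b),
$$\gamma_0+E/2\subset G_g\big(a,(20n+4)r'\big).$$
Use the defining inequality of this set at $y=z$. For every $\xi\in E$, it gives
$$g(z)-g(a)-\langle\gamma_0,z-a\rangle\le\tfrac12\langle\xi,z-a\rangle+(20n+4)r'+2\theta R .$$
The left side is nonnegative by the choice of $z$, and $2\theta R\le r'$. Taking $\xi=\pm\alpha_je_j$ yields
$$\alpha_j|\langle a-z,e_j\rangle|=O(r'). \tag{6}$$

The points $z\pm\rho e_j$ are within $(4n+1)r$ of $c_r$. By Lemma 2(a),(b), their supergradients lie in $G_r\subset\gamma_0+nE$. Thus
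$$2g(z)-g(z+\rho e_j)-g(z-\rho e_j)\le2n\alpha_j\rho .$$
Together with (6), this gives $\Gamma_g(a)=O(r')$. By (4), also $\Gamma_{\bar b_I}(a)=O(r')$. Since $z\in Z$ and $x_t\in B_r$, we further have
$$\nu_{\bar b_I}(z)\le\nu_{\bar b_I}(x_t)+O(1/s).$$

Now let $r''$ be any stage of this round. We have $B(c_{r''},2r'')\subset B(a,3r'')$ and $\|a-z\|\le2r$. By Lemma 1, a repair of $b_\tau$ at this stage requires
$$2\Gamma_{b_\tau}(a)+3r''\nu_{b_\tau}(z)+4\theta R>\varepsilon r''/4 .$$
Apply Markov's inequality over $\tau\in I$, using the linearity of $\Gamma$ and $\nu$. The fraction of $I$ repaired at this stage is
$$O\big(r'/r''+\nu_{\bar b_I}(x_t)+1/s\big).$$
The first term sums to $O(1)$ over a round. The other two sum to $O(1+s\nu_{\bar b_I}(x_t))$ over the $s$ stages. So the entire block costs $O(1+\Phi(I))$ per time $\tau$.

**Summation over the phases.** A block $I$ of phase $R$ splits into equal blocks $I'$ of phase $\theta R$. Their first elements $t'$ satisfy $\|x_{t'}-x_t\|\le\theta R$. By Lemma 2(b),(c),
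$$V_{\bar b_{I'}}(x_{t'},\theta R)\le V_{\bar b_{I'}}(x_t,\theta R)+O(1).$$
By Lemma 2(d), the average of the right side over $I'$ is at most $V_{\bar b_I}(x_t,\theta R)+O(1)$.

Average (5) over the times in one block of the largest phase, and sum over the phases. The $V$-terms telescope, with a loss of $O(1)$ per phase. By Lemma 2(a), their total is at most $n\ln(2/\theta)+O(s)=O(s)$.

For the remaining term, $\nu_\beta$ is $O(1/(\theta R))$-Lipschitz, and $\|x_\tau-x_t\|\le\theta^2R$ for $\tau\in I$. So $\nu_{\bar b_I}(x_t)$ is at most $O(\theta)$ plus the average of $\nu_{b_\tau}(x_\tau)$ over $I$.

Fix $\tau$ and $e$. The quotient $(b_\tau(x_\tau+\varrho e)-b_\tau(x_\tau))/\varrho$ is monotone in $\varrho$ and takes values in $[-1,1]$. The intervals $[\theta R,6R]$ cover each $\varrho$ at most twice. Therefore $\nu_{b_\tau}(x_\tau)$ sums to at most $4|\mathcal N|$ over all phases. The $\nu$-terms of (5) thus total $O(s+s^2\theta)=O(s)$.

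These bounds on $\Phi$ hold for every trajectory. Evaluations made before time $T$ concern only times $\tau<T+N$. Their expected number is therefore $O(s)(T+2N)$. ∎

## IV. Extensions and Implementation

Section III counts only evaluations of the constraint. If we restrict attention to one candidate plan, as the trigger in [1, Algorithm 1] does, we can bound all the work of the trigger and remove the dependence on the dimension.

Let $\pi(x,k)\in\mathcal U$ be a backup policy, and put $F_k(x)=f(x,\pi(x,k),k)$. Let $\hat x_{l|k}$ be the undisturbed roll-out from $x_k$ that applies $u^{\rm nom}_k$ once and then $\pi$. If $\pi$ is the nominal policy, this is the roll-out of [1].

**Proposition 2.** Let Assumption 1 hold, let $h$ and each $b_\tau$ be 1-Lipschitz, and let $0<\eta\le1$. Suppose that $L^{2N}\le\Lambda$, and that every composition of at most $2N$ consecutive maps $F_k$ is $\Lambda$-Lipschitz. There is a deterministic test with the following properties.

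1. If it passes, then $b_{k+l}(\hat x_{l|k})\ge m_l$ for $1\le l<N$, and $h(\hat x_{N|k},k+N)\ge\delta L^{N-1}$.
2. It passes whenever these inequalities hold with additional slack $\eta m_l$ and $\eta m_N$, respectively.
3. From step $N$ on, each step uses $O(\Lambda(1+K)\eta^{-1}\log N)$ evaluations of $f,\pi,b,h$ and scalar operations. The implied constant is absolute.

*Proof.* In the first $N$ steps, check the roll-out directly. Put $c=\eta/(8\Lambda(2K+1))$. For each power of two $\ell\le N$, let $q=\lfloor c\ell\rfloor$. Level $\ell$ is responsible for the stages $l\le N$ with $\ell\le l<2\ell$. The levels with $q=0$ contain $O(1/c)$ stages in total, and we check those directly.

Suppose $q\ge1$. At each multiple $t$ of $q$, start a roll-out $\xi(\tau)$ of $\pi$ from $x_t$, of length $2q+\min\{2\ell,N\}$. Spread its computation over $q$ steps, at cost $O(1/c)$ per step. Use it at the times $k\in[t+q,t+2q)$.

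Each actual step, and the one nominal step, differs from a backup step by at most $(2K+1)\delta$. Replacing these steps one at a time gives
$$\|\xi(k+l)-\hat x_{l|k}\|\le2q\Lambda(2K+1)\delta\le\omega:=\eta\ell\delta/4 .$$
Also $\omega\le\eta m_l/4$ and $0\le m_{k+l-t}-m_l\le2q\Lambda\delta\le\omega$.

While computing the roll-out, flag each $\tau$ with $b_\tau(\xi(\tau))<m_{\tau-t}+\omega$, and store running counts of the flags. At time $k$, the level passes if none of its stages $l<N$ has $k+l$ flagged. This takes $O(1)$ operations. The level containing stage $N$ also checks $h(\xi(k+N),k+N)\ge\delta L^{N-1}+\omega$.

The test passes if every level does. Properties 1 and 2 follow from the inequalities above, since $3\omega\le\eta m_l$. There are $O(\log N)$ levels, which gives property 3. ∎

When the test passes at a safe state, $u^{\rm nom}_k$ solves $\mathcal P_1$, so the optimization can be skipped as in [1]. The cost of solving $\mathcal P_1$ when the test fails is not included in Proposition 2.

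## V. Worst-Case Examples

**Theorem 3.** Fix $n\ge2$, $\sigma>1$, $\kappa>0$ and $K\ge16\lceil\sigma\rceil$. For each class and all large $N$, there is a plant with $L=1$, satisfying Assumptions 1 and 2, on which every $\sigma$-filter has cost
$$\Omega(\log N)\ \text{ for }\mathcal F_{\rm lip},\qquad\Omega(\sqrt{\log N})\ \text{ for }\mathcal F_{\rm cv},\qquad\Omega(\log\log N)\ \text{ for }\mathcal F_{\rm sm}.$$
This remains true if each evaluation also returns all derivatives that exist at the evaluated point.

Together, Theorems 1–3 solve Problem 1 for these parameters.

In the examples, $\delta=1$, $m_l=l$ and $v=8\lceil\sigma\rceil$. Additional coordinates are left unchanged by $f$ and ignored by $b$ and $h$. All three bounds use the following observation.

**Lemma 3.** Consider a run on which a $\sigma$-filter almost surely follows a given trajectory $(x_k)$. Let $\tau\ge N$ and $k\le\tau$. Let $\tilde b_\tau$ be admissible and equal to $b_\tau$ outside a closed set $S$. Suppose some disturbance sequence, applied from $x_k$ at time $k$, leads to a state with $\tilde b_\tau<0$ at time $\tau$, whatever the inputs. Then, almost surely, the filter evaluates $b_\tau$ in $S$ before time $k$.

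*Proof.* Replace $b_\tau$ by $\tilde b_\tau$, and use those disturbances from time $k$ on. This is again a run, because $\mathcal P_\sigma(x_0,0)$ does not involve $b_\tau$. On the event that no such evaluation is made, the filter behaves identically in both runs before time $k$. It then reaches $x_k$ and is unsafe in the second run. That event must have probability zero. ∎

### A. Scalar Integrator

Take $f(y,u)=y+u$, $\mathcal U=[-v,0]$ and $h(y)=1-y-Nv/2$. Then $\mathcal X_f=\{y\le-Nv/2\}$, and $u=-v$ verifies Assumption 2.

Consider the run with $b_\tau(y)=-y/2$, $y_0=-v$, and zero nominal inputs and disturbances. The plan $0,-v,-v,\dots$ has $\hat y_l=-lv$ for $l\ge1$, and is feasible for $\mathcal P_\sigma$. So the filter keeps $y_k=-v$.

Let $1\le l\le N/14$. Applying $d=-1$ from time $\tau-l$ forces $y_\tau\in W=[-3vl,-l]$. The function
$$\tilde b_\tau(y)=\min\{-y/2,\ \operatorname{dist}(y,W)-l/4\}$$
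is 1-Lipschitz and negative on $W$. It equals $b_\tau$ outside $S_l=[-7vl,-l/2]$ and on $\mathcal X_f$, so it is admissible.

By Lemma 3, every $b_\tau$ with $\tau\ge N$ is evaluated in $S_l$ before time $\tau$. The sets $S_l$ with $l=(15v)^i$ are disjoint. This proves the $\Omega(\log N)$ bound.

### B. Planar Integrator

The other two bounds come from uncertainty about where the nominal controller will go. Take $x=(p,y)$, $f(x,u)=x+u$, $\mathcal U=[-v,v]^2$ and
$$h(p,y)=1-\tfrac12(y+|p|+3N),\qquad b_\tau(p,y)=\tfrac12(\phi_\tau(p)-y).$$
The input $(0,-v)$ verifies Assumption 2. If $\phi_\tau$ is 1-Lipschitz and $\phi_\tau(p)\ge-|p|-N$, then $b_\tau$ is 1-Lipschitz and at least $N$ on $\mathcal X_f$.

**A random nominal path.** Choose powers of two $N/2\ge\ell_1>\dots>\ell_{J+1}\ge1$, and put $\rho_j=2^{-j}\ell_j/8$. With independent uniform signs $\xi_{j,i}$, define
$$p_k=\sum_{j=1}^J\xi_{j,\lfloor k/\ell_j\rfloor}\,2^{-j}\operatorname{dist}(k,\ell_j\mathbb Z).$$
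Then $|p_{k+1}-p_k|\le1$ and $|p_k|\le N/4$.

The functions $\phi_\tau$ will be nonrandom and 1-Lipschitz, with
$$-|p|-N/4\le\phi_\tau(p)\le0,\qquad|\phi_{\tau+1}-\phi_\tau|\le1 . \tag{7}$$
Put $x_k=(p_k,\phi_k(p_k)-v)$, $u_k^{\rm nom}=x_{k+1}-x_k\in\mathcal U$ and $d_k=0$.

Consider the plan that applies $u_k^{\rm nom}$ and then $(0,-v)$. It has $b_{k+l}(\hat x_l)\ge l(v-1)/2\ge\sigma l$. It also has $\hat y_N\le-Nv$, so it ends in $\mathcal X_f$. Every $\sigma$-filter therefore follows $(x_k)$.

Fix $\tau\ge N$ and write
$$t_j=\ell_j\lfloor\tau/\ell_j\rfloor,\qquad \xi_j=\xi_{j,\lfloor\tau/\ell_j\rfloor},\qquad a_j=2^{-j}\operatorname{dist}(\tau,\ell_j\mathbb Z),$$
$$c_j=\sum_{i\le j}\xi_ia_i,\qquad S_j=[c_j-\rho_j,\ c_j+\rho_j].$$
Note that $\sum_{i>j}a_i\le\ell_{j+1}$.

A *dent* at level $j$ is a 1-Lipschitz function $\tilde\phi$ with three properties:

- it equals $\phi_\tau$ outside $S_j$;
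- the function $\frac12(\tilde\phi(p)-y)$ belongs to $\mathcal F$;
- $\tilde\phi(p)<\phi_\tau(p)-4v\ell_{j+1}$ whenever $|p-c_j|\le\rho_j/2$.

Since $\tilde\phi\ge\phi_\tau-2\rho_j$, the resulting constraint is admissible.

**Proposition 3.** Suppose that $4v\ell_{j+1}\le\rho_j$, and that a dent exists, for all $j\le J$, all $\tau\ge N$ and all signs. Then every $\sigma$-filter has cost at least $J/4$.

*Proof.* Let $k=t_{j+1}$. The levels above $j$ vanish at time $k$, so $|p_k-c_j|\le\tau-k<\ell_{j+1}$. Without disturbances, every state $(p,y)$ reachable from $x_k$ at time $\tau$ has
$$|p-c_j|\le(v+1)\ell_{j+1}\le\rho_j/2 .$$
By (7), it also has
$$y\ge\phi_\tau(p)-(2v+1)(\tau-k)-v\ge\phi_\tau(p)-4v\ell_{j+1}.$$
All such states violate the dented constraint. By Lemma 3, the filter evaluates $b_\tau$ at some point with $p\in S_j$ before time $t_{j+1}$. We say that such an evaluation *covers* level $j$.

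Call level $j$ *central* if $\operatorname{dist}(\tau,\ell_j\mathbb Z)\ge\ell_j/4$, that is, if $a_j\ge2\rho_j$. Let $j_1<\dots<j_M$ be the central levels. Condition on the filter's randomness and on all signs other than $\xi_{j_1},\dots,\xi_{j_M}$.

Consider an evaluation of $b_\tau$ at a time $k$. Let $j_i$ be the first central level with $k<t_{j_i+1}$. If there is none, the evaluation covers no central level. Otherwise, it cannot cover an earlier central level. The signs $\xi_{j_{i+1}},\dots,\xi_{j_M}$ have not yet influenced any observation, because the functions $\phi_\tau$ are nonrandom.

Given the signs up to $\xi_{j_i}$, the interval $S_{j_{i+w}}$ has $2^w$ equally likely positions. These positions are disjoint. Indeed, two sign patterns that first differ at a central level $j$ give centers at distance at least
$$2a_j-2\ell_{j+1}>2\rho_j\ge2\rho_{j_{i+w}} .$$
So the evaluation covers at most $\sum_{w\ge0}2^{-w}=2$ central levels in expectation. All $M$ levels must be covered. Hence the expected number of evaluations of $b_\tau$ before time $\tau$ is at least $M/2$.

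Each level is central for at least half of the times in each of its periods. Summing over $N\le\tau<T$ gives at least $JT/4-o(T)$ evaluations in expectation. For each $T$, some fixed choice of the signs attains this bound. ∎

**Concave constraints.** Let $(p'_k)$ be an independent copy of the random path, and set
$$\phi_\tau(p)=-\mathbb E\,|p-p'_\tau| .$$
This function is concave, nonrandom and 1-Lipschitz, and it satisfies (7).

Take $\ell_{J+1}=1$ and $\ell_j=C4^j\ell_{j+1}$, where $C>128v$ is a power of two. Then $4v\ell_{j+1}\le\rho_j$. Let $\tilde\phi$ replace $\phi_\tau$ by its chord on $S_j$. This preserves concavity and the Lipschitz bound.

For any $q$, the chord of $|\cdot-q|$ over $[-\rho,\rho]$ lies above that function. If $|p|,|q|\le\rho/2$, the gap at $p$ equals
$$\frac{(\rho-\max\{p,q\})(\rho+\min\{p,q\})}{\rho}\ge\frac\rho4 .$$
With probability $2^{-j}$, the first $j$ signs of $p'_\tau$ agree with those of $p_\tau$. In that case $|p_\tau'-c_j|\le\ell_{j+1}\le\rho_j/2$. Therefore, for $|p-c_j|\le\rho_j/2$,
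$$\phi_\tau(p)-\tilde\phi(p)\ge2^{-j}\rho_j/4=C\ell_{j+1}/32>4v\ell_{j+1}.$$
So $\tilde\phi$ is a dent. Since $\log_2\ell_1=J(J+1)+J\log_2C$, we can take $J=\sqrt{\log_2N}-O(1)$.

**Smooth constraints.** Set $\phi_\tau=0$ and $\kappa'=\min\{\kappa,1\}/4$. Define
$$\tilde\phi(p)=-\frac{\kappa'\rho_j^2}{N}\left(1-\frac{(p-c_j)^2}{\rho_j^2}\right)_+^2 .$$
This function is 1-Lipschitz, and its derivative is $8\kappa'/N$-Lipschitz. The resulting constraint thus lies in $\mathcal F_{\rm sm}$. Its depth on $|p-c_j|\le\rho_j/2$ is at least $\kappa'\rho_j^2/(2N)$.

Let $N'$ be the largest power of two not exceeding $N$. Put $\ell_j=N'2^{-C3^j}$ for an integer $C$. Then
$$\frac{\kappa'\rho_j^2}{2N\ell_{j+1}}\ge\kappa'\,2^{C3^j-2j-8}.$$
For a large constant $C$, this exceeds $4v$ for every $j$. So $\tilde\phi$ is a dent, and $4v\ell_{j+1}\le\rho_j$ follows as well. The requirement $\ell_{J+1}\ge1$ allows $J=\log_3\log_2N-O(1)$.

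Proposition 3 now gives the last two bounds, which completes the proof of Theorem 3. ∎

## VI. Conclusion

For a plant with bounded motion per step, an arbitrarily small fixed relative increase in the state margins of [1] reduces the number of constraint evaluations per step from $N$ to $O(\log N)$. Convexity of the safe sets lowers this to $O(\sqrt{\log N})$ in expectation, and bounded curvature lowers it to $O(\log\log N)$. Under the conditions of Theorem 3, no filter improves on any of these orders.

Three questions remain open. For deterministic filters with concave constraints, our results leave a gap between $\sqrt{\log N}$ and $\log N$. We have not determined the best dependence on the dimension. Finally, outside Section IV we have not bounded the arithmetic needed to use the evaluations.

## VII. Appendix

### A. Proof of Lemma 1

Normalize so that $z=0$ and $\beta(0)=0$, and write $\Gamma=\Gamma_\beta$. Define the linear function
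$$\lambda(x)=\sum_j\langle x,e_j\rangle\,\frac{\beta(\rho e_j)-\beta(-\rho e_j)}{2\rho}.$$
Let $\beta'$ be any consistent concave function. If $\sum_j|\langle x,e_j\rangle|\le\rho$, then $x$ is a convex combination of $0$ and the points $\pm\rho e_j$. Concavity then gives $\beta'(x)\ge\lambda(x)-\Gamma(x)$. This applies to $x=2a$ and to $x=-a$.

Let $e\in\mathcal N$ and $2\theta R\le\varrho\le3r$. Concavity and the monotonicity of difference quotients give
$$\beta'(a+\varrho e)\ge\tfrac12\beta'(2a)+\tfrac12\beta'(2\varrho e)\ge\lambda(a)-\Gamma(a)+\varrho\,\frac{\beta(6Re)}{6R},$$
$$\beta'(a+\varrho e)\le2\beta'(\varrho e/2)-\beta'(-a)\le\lambda(a)+\Gamma(a)+\varrho\,\frac{\beta(\theta Re)}{\theta R}.$$
So the uncertainty at $a+\varrho e$ is at most $2\Gamma(a)+3r\nu_\beta(z)$.

Every point of $B(a,3r)$ is within $2\theta R+\varepsilon r/8$ of a point of this form. The difference of two consistent functions is 2-Lipschitz, and the claim follows. ∎

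### B. Proof of Lemma 2

(a) The set is an intersection of closed half-spaces. Taking $y=x-\varrho\gamma/\|\gamma\|$ and letting $\varrho\to\infty$ gives $\|\gamma\|\le1+\theta\le2$. The inclusion of the ball follows from the supergradient inequality.

(b) Move the base point of the defining inequality from $x'$ to $x$. This changes its right side by at most $(1+2+\theta)\|x-x'\|\le4\|x-x'\|$.

(c) Let $\gamma\in G_{\beta'}(x,Ar)$, and put $\psi(y)=\beta(y)-\beta(x)-\langle\gamma,y-x\rangle$. On $B(x,r/\theta)$ we have $\psi\le(A+3)r$. Since $\psi$ is concave and $\psi(x)=0$, outside this ball $\psi(y)\le(A+3)\theta\|y-x\|$.

Let $\gamma_*$ be a supergradient of $\beta$ at $x$. It follows that
$$\gamma_*+\frac{\gamma-\gamma_*}{A+3}\in G_\beta(x,r).$$
Comparing volumes proves the claim.

(d) Averaging the defining inequalities shows that $G_\beta(x,r)$ contains the Minkowski average of the sets $G_{\beta_i}(x,r)$. Now apply the Brunn–Minkowski inequality. ∎
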